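# Optimal Acceleration under Adaptive Sampling Tests of Arbitrary Tolerance for Stochastic Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a stochastic composite problem can be solved when the variance of each gradient estimate is controlled relative to the gradient mapping. A new algorithm, adaRAPG, attains Nesterov's rates with the iteration count $n$ replaced, up to a constant factor, by $\sum_{k<n}(1+\eta_k^2)^{-1}$, where the test tolerances $\eta_k$ may be arbitrarily large, time-varying and random. It needs only a weaker test, which can be enforced without the true gradient. We prove a matching lower bound for all randomized methods. These results correct and extend the iteration complexity theorem of Zhu, Huang and Chen (2025), to which we give counterexamples.

## 1. Introduction

Many models in statistical learning and operations management minimize an expected loss plus a regularizer or the indicator of a feasible set. The loss is smooth, but its gradient can only be estimated from samples. The second term is known exactly, but it is not smooth.

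With exact gradients, the Nesterov accelerated proximal gradient (NAPG) method solves such problems at the optimal rate (Nesterov 2004, Beck and Teboulle 2009). With estimated gradients, one must decide how many samples each iteration receives. *Deterministic sampling strategies* fix the sample sizes in advance (Friedlander and Schmidt 2012), and suitable schedules preserve acceleration (Jofré and Thompson 2019). Ji and Lan (2026) let the batch sizes respond to estimated variances.

*Adaptive sampling strategies* compare the variance of the estimate with a measure of stationarity. Examples are the norm test (Byrd et al. 2012), the inner-product and orthogonality tests (Bollapragada et al. 2018), and their composite versions (Xie et al. 2024). Two papers combine such tests with NAPG. Bollapragada and Gupta (2025) obtain accelerated rates when the relative tolerance is below one. Zhu et al. (2025) allow arbitrary tolerances $\theta$ and $\nu$ for the errors parallel and orthogonal to the gradient. Their main theorem states that the iteration count of their algorithm, adaNAPG, grows only by the factor $\sqrt\rho$, where $\rho=1+\theta^2+\nu^2$.

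For smooth unconstrained problems, the tests imply the strong growth condition. In that setting Vaswani et al. (2019) and Gupta et al. (2024) obtain acceleration at the price of a factor $\rho$. Mishkin et al. (2024) announced a factor $\sqrt\rho$, later reported an error, and left open whether $\rho$ is tight. The smooth analyses rely on a small step size, which does not tame the noise once a proximal mapping is present. We therefore ask: what is the best rate for composite problems under sampling tests of a given tolerance?

We answer this question with a new algorithm, *adaRAPG* (**ada**ptive **R**elaxed **A**ccelerated **P**roximal **G**radient). The paper makes three contributions.

1. We show that the iteration bounds of Zhu et al. (2025) do not hold. When $\theta^2+\nu^2>16$, NAPG can diverge under their tests for any constant step size and any nonnegative momentum.
2. We prove that adaRAPG is accelerated for every tolerance, with the factor $\rho$ known from the smooth case. The guarantee covers random and unbounded tolerances and holds uniformly in time. It does not depend on the step size used to define the gradient mapping. Given a variance bound, the required test can be enforced from observed quantities.
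3. We prove a lower bound for all randomized methods and every deterministic sequence of tolerances. For constant tolerances, the minimax complexity is $\Theta(\rho\sqrt{LR^2/\varepsilon})$ in the convex case and $\Theta(\rho\sqrt{L/\mu}\,\log(\mu R^2/\varepsilon))$ in the strongly convex case. This remains true when all the noise is orthogonal to the gradient.

Section 2 describes the problem, the counterexamples and the algorithm. Section 3 gives the upper bounds, Section 4 the lower bound, and Section 5 concludes. The proofs are in Appendixes A–C.

## 2. Problem Formulation

We study the problem
$$\min_{x\in\mathbb R^d}\ \{F(x):=f(x)+h(x)\}.\tag{1}$$

**Assumption 1.** (i) $f$ belongs to the class $\mathcal S_{\mu,L}$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $0\le\mu\le L$ and $L>0$. (ii) $h$ is proper, closed and convex. (iii) Problem (1) has a solution $x^\star$.

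We write $F^\star=F(x^\star)$ and $\kappa=L/\mu$, with $\kappa=\infty$ if $\mu=0$. At iteration $n$ a method picks a point $y_n$ and receives an estimate $\hat\nabla f(y_n)=\nabla f(y_n)+w_n$. Let $\mathcal F_n$ contain everything determined before this estimate is drawn, and let $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$.

**Assumption 2.** Almost surely, $\mathbb E_n[w_n]=0$ and $\mathbb E_n\|w_n\|^2<\infty$.

Assumption 2 covers the setting of Zhu et al. (2025). There $\hat\nabla f(y_n)$ is the mean of $K_n$ fresh samples of an unbiased estimator $g(y_n,\xi)$ with finite variance, and $K_n$ is $\mathcal F_n$-measurable.

Let $\operatorname{prox}_h(x)=\arg\min_u\{h(u)+\frac12\|u-x\|^2\}$. Starting from $y_0=x_0$, NAPG iterates
$$x_{n+1}=\operatorname{prox}_{\alpha h}\big(y_n-\alpha\hat\nabla f(y_n)\big),\qquad y_{n+1}=x_{n+1}+b_n(x_{n+1}-x_n).\tag{2}$$

**Definition 1 (gradient mapping).** For $\alpha>0$, let $G_\alpha(y)=\alpha^{-1}[\,y-\operatorname{prox}_{\alpha h}(y-\alpha\nabla f(y))\,]$.

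Split $w_n=w_n^\parallel+w_n^\perp$ into components parallel and orthogonal to $\nabla f(y_n)$, with $w_n^\parallel=0$ if this gradient vanishes. The tests of Zhu et al. (2025) are
$$\mathbb E_n\|w_n^\parallel\|^2\le\theta^2\|G_\alpha(y_n)\|^2,\qquad \mathbb E_n\|w_n^\perp\|^2\le\nu^2\|G_\alpha(y_n)\|^2.\tag{3}$$
Their algorithm is (2) with $\alpha=1/(\rho L)$ and deterministic $b_n\ge0$. For all $\theta,\nu>0$, their Theorem 1 asserts that
$$\mathbb E[F(x_n)]-F^\star\le\frac{4\rho\,C_1}{(2\sqrt\rho+n)^2}\quad(\mu=0),\qquad \mathbb E[F(x_n)]-F^\star\le C_2\Big(1-\frac1{\sqrt{\rho\kappa}}\Big)^n\quad(\mu>0).\tag{4}$$
Here $C_1=F(x_0)-F^\star+\frac L2\|x_0-x^\star\|^2$, and $C_2$ does not depend on $n$.

**Proposition 1.** *Fix $L,\alpha>0$, $\theta,\nu\ge0$ and deterministic $b_n\ge0$. For each inequality below, there is an instance with $f(x)=\frac L2\|x\|^2$ and $x^\star=0$, satisfying Assumptions 1–2 and Tests (3), on which iteration (2) obeys it for all $n$:*
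$$\text{(i)}\ \ \mathbb E\|x_n\|^2\ge\Big(\frac{\theta^2+\nu^2}{16}\Big)^n\|x_0\|^2,\qquad\text{(ii)}\ \ \mathbb E\|x_n\|^2\ge\Big(1-\frac1{1+\theta^2}\Big)^n\|x_0\|^2 .$$

This $f$ lies in $\mathcal S_{\mu,L}$ for every $\mu\in[0,L]$. Part (i) therefore contradicts both bounds in (4) when $\theta^2+\nu^2>16$. Part (ii) contradicts the second bound at $\kappa=1$ whenever $0<\nu\le\theta$, however small the tolerances are. The error is in Lemma 2 of Zhu et al. (2025), where an upper bound on the second moment of the sampled gradient mapping is inserted into a term with a negative coefficient.

The fragility of momentum under large relative noise is known for smooth problems (Gupta et al. 2024). Part (i) applies even without momentum.

### 2.1. Adaptive Sampling Scheme

Iteration (2) passes a fresh estimate through a nonlinear mapping. We reverse the order: we first take a proximal step with an average $m_n$ of past estimates, and then sample at the resulting point.

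> **Algorithm 1 (adaRAPG).**
> **Input:** $x_0\in\operatorname{dom}h$; an $\mathcal F_0$-measurable estimate $m_0$ of $\nabla f(x_0)$; $\mu$, $L$; $t\in(0,1]$.
> Set $z_0=x_0$ and $\gamma_0=L$. For $n=0,1,\dots$:
> 1. Set $\tau_n=(2+\sqrt{L/\gamma_n})^{-1}$ and $p_n=(1-\tau_n)x_n+\tau_nz_n$.
> 2. Compute $y_n=\operatorname{prox}_{h/L}(p_n-m_n/L)$, $\;r_n=L(p_n-y_n)$ and $s_n=r_n-m_n$.
> 3. Choose $\eta_n\ge0$ with $\eta_n^2\le t^2(1+\eta_n^2)$, and draw $\hat\nabla f(y_n)$ satisfying Test (5) below.
> 4. Set $\beta_n=[(1+t)(1+\eta_n^2)]^{-1}$, $\;\pi_n=\beta_n\tau_n$ and $\gamma_{n+1}=(1-\pi_n)\gamma_n+\pi_n\mu$.
> 5. Set $x_{n+1}=(1-\beta_n)x_n+\beta_ny_n$ and $m_{n+1}=(1-\beta_n)m_n+\beta_n\hat\nabla f(y_n)$.
> 6. Set $z_{n+1}=\gamma_{n+1}^{-1}\big[(1-\pi_n)\gamma_nz_n+\pi_n\mu y_n-\pi_n(\hat\nabla f(y_n)+s_n)\big]$.

The choice $t=1$ permits every tolerance, and a smaller $t$ gives a better rate constant when the tolerances are bounded. Each iteration uses one proximal step and one gradient estimate, taken at a point of $\operatorname{dom}h$.

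The optimality condition of the proximal step gives $s_n\in\partial h(y_n)$. Hence
$$u_n:=\nabla f(y_n)+s_n\in\partial F(y_n),$$
and Line 6 uses an unbiased estimate of a true subgradient. For $\mathcal F_n$-measurable $\eta_n,\delta_n\ge0$, our test is
$$\mathbb E_n\|w_n\|^2\le\eta_n^2\big(\|u_n\|^2+\|r_n\|^2\big)+\delta_n.\tag{5}$$

**Lemma 1.** *If $s\in\partial h(y)$, then $\|G_\alpha(y)\|\le\|\nabla f(y)+s\|$ for every $\alpha>0$. Consequently, Tests (3) with any $\alpha>0$ imply Test (5) with $\eta_n^2=\theta^2+\nu^2$ and $\delta_n=0$.*

Tests (3) involve the unknown gradient, whereas $r_n$ is known before sampling. If $\sigma_n^2>0$ bounds the variance of $g(y_n,\xi)$, then Test (5) holds for the sample size
$$K_n=\Big\lceil\frac{\sigma_n^2}{\eta_n^2\|r_n\|^2+\delta_n}\Big\rceil,\tag{6}$$
where $\delta_n>0$ guards against $r_n=0$. Because $y_n$ does not depend on $\eta_n$, the order can also be reversed when $r_n\ne0$: take any affordable $K_n$, and use $t=1$ and $\eta_n^2=\sigma_n^2/(K_n\|r_n\|^2)$.

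Several ingredients come from earlier work. With $\tau_n=0$, the sequence $x_n-m_n/L$ follows the non-accelerated normal map method of Qiu et al. (2023). Updating $z_n$ with a subgradient at an inexact proximal point is the idea of Monteiro and Svaiter (2013). Ji et al. (2020) and Jastrzębski (2026) choose sample sizes from past estimates. The latter analyzes such a rule for smooth, non-accelerated descent, and proposes proximal and momentum variants without analysis.

## 3. Complexity Analysis

We first bound the number of iterations of Algorithm 1 and then the number of samples. Define
$$T_n=\sum_{k<n}\frac1{1+\eta_k^2},\qquad\Lambda_n=\prod_{k<n}(1-\pi_k),$$
$$C_0=C_1+\frac{\mathbb E\|m_0-\nabla f(x_0)\|^2}{2tL},\qquad C=C_0+\frac1{tL}\,\mathbb E\sum_{k\ge0}\frac{\beta_k^2\delta_k}{\Lambda_{k+1}}.$$
The constant $C_0$ is finite when $m_0$ is a sample mean at $x_0$, and $C=C_0$ when $\delta_k\equiv0$.

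**Theorem 1 (Iteration Complexity).** *Under Assumptions 1 and 2, Algorithm 1 satisfies, for all $n\ge0$ and $A>0$,*
$$\mathbb E\Big[\frac{F(x_n)-F^\star}{\Lambda_n}\Big]\le C,\qquad\mathbb P\Big\{\sup_{k\ge0}\frac{F(x_k)-F^\star}{\Lambda_k}>A\Big\}\le\frac CA.\tag{7}$$
*On every sample path,*
$$\Lambda_n\le\min\left\{\Big(1+\frac{T_n}{6(1+t)}\Big)^{-2},\ \exp\Big(-\frac{T_n}{(1+t)(2+\sqrt\kappa)}\Big)\right\},\tag{8}$$
*and $\limsup_n T_n^2\Lambda_n\le4(1+t)^2$ if $T_n\to\infty$.*

To compare with (4), suppose that Tests (3) hold with any $\alpha>0$ and $\rho>1$, and take $t=\sqrt{1-1/\rho}$. Then $\beta_n$ equals $\beta:=1-\sqrt{1-1/\rho}\ge1/(2\rho)$, and
$$\mathbb E[F(x_n)]-F^\star\le C_0\min\Big\{\big(1+\tfrac{\beta n}6\big)^{-2},\ e^{-\beta n/(2+\sqrt\kappa)}\Big\}.\tag{9}$$
For large $n$ the first bound improves to $(4+o(1))C_0/(\beta n)^2$. Moreover, $\beta\to1$ as the tolerances vanish.

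An obvious alternative is to average about $\rho$ estimates at each point, so that the tolerance becomes small, and to run NAPG with the step $\alpha\le1/L$ of the tests. For $\mu>0$ this leads to a bound of order $\rho(\mu\alpha)^{-1/2}\log(1/\varepsilon)$ on the number of estimates. That order agrees with (9) when $\alpha$ is comparable to $1/L$. It is larger by $\sqrt\rho$ for the step of Zhu et al. (2025), and it is unbounded as $\alpha\downarrow0$. Bound (9) holds even if $\|G_\alpha(y_n)\|$ in (3) is replaced by the larger quantity $\operatorname{dist}(0,\partial F(y_n))$.

We now turn to the sample count under rule (6). Let $m_0$ be a single sample at $x_0$, and let $\Gamma_n=1+\sum_{k<n}K_k$.

**Theorem 2 (Sample Complexity).** *Let Assumption 1 hold with $\mu>0$, and let $g(x,\xi)$ be unbiased with variance at most $\sigma^2$ for all $x$, where $\sigma>0$. Fix $\eta\ge0$, and put $\bar\pi=[2(1+\eta^2)(2+\sqrt\kappa)]^{-1}$ and $\omega=1-\bar\pi/2$. Run Algorithm 1 with $t=1$, $\eta_n=\eta$ and rule (6), using $\sigma_n=\sigma$ and $\delta_n=\sigma^2\omega^n$. Then*
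$$\mathbb E[F(x_n)]-F^\star\le C_0\omega^{2n}+\frac{18\bar\pi\sigma^2}{\mu}\omega^n,\qquad\mathbb E\big[\Gamma_n(F(x_n)-F^\star)\big]\le\frac{72\sigma^2}\mu+\frac{4C_0}{\bar\pi}\omega^n .$$

By strong convexity, $\|x_n-x^\star\|^2=O_{\mathbb P}(\Gamma_n^{-1})$, which is the sample guarantee stated for adaNAPG. The order $\sigma^2/(\mu\varepsilon)$ is classical (Ghadimi and Lan 2013), and here it comes from the geometric sequence $\delta_n$. Theorem 2 shows that reducing the sample size in response to $r_n$ preserves this order for every $\eta$.

## 4. Lower Bound Analysis

We now show that no method can use the estimates more efficiently, up to constants. A *method with $n$ queries* knows $x_0$, $h$, $\mu$, $L$, a bound $R$ on $\|x_0-x^\star\|$, and the tolerances. It chooses $y_0,\dots,y_{n-1}$ and an output $\hat x$ as arbitrary measurable functions of the earlier estimates and an independent random seed.

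**Theorem 3 (Lower Bound).** *Let $0<\mu<L$, $R>0$, $c\in(0,1)$ and $n\ge0$. Fix tolerances $\theta_k,\nu_k\ge0$, and put $T_n=\sum_{k<n}(1+\theta_k^2+\nu_k^2)^{-1}$. There is a dimension $d$ with the following property. For every method with $n$ queries, there is an instance with $f\in\mathcal S_{\mu,L}$, $h\equiv0$ and $\|x_0-x^\star\|=R$, whose $k$th estimate satisfies Assumption 2 and Tests (3) with $(\theta_k,\nu_k)$, such that*
$$\mathbb E[F(\hat x)]-F^\star\ \ge\ \frac\mu2\,\mathbb E\|\hat x-x^\star\|^2\ \ge\ \frac{c\mu R^2}2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2T_n}.\tag{10}$$
*For the class $\mathcal S_{0,L}$, the same statement holds with*
$$\mathbb E[F(\hat x)]-F^\star\ge\frac{LR^2}{60(1+T_n)^2}.\tag{11}$$

Bound (10) is the lower bound of Nesterov (2004) with $n$ replaced by $T_n$. Together with Theorem 1, it shows that a sequence of tolerances permits dimension-free convergence if and only if $\sum_k(1+\theta_k^2+\nu_k^2)^{-1}=\infty$.

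For parallel noise, the proof uses the familiar device of returning zero with high probability (Arjevani et al. 2023, Lobanov et al. 2026). That device is unavailable when $\theta=0$. To handle orthogonal noise, we take many copies of Nesterov's chain and reveal a group of them, chosen with probability proportional to its squared gradient norm. This sampling rule is a block form of the one in Clarkson et al. (2012). The chains are hidden by random directions and dead zones, as in Woodworth and Srebro (2016).

**Corollary 1.** *Fix $\theta,\nu\ge0$ and $\alpha>0$. Consider all instances, in all dimensions, that satisfy Assumptions 1–2, Tests (3) at every query, $\|x_0-x^\star\|\le R$ and $\operatorname{dist}(0,\partial F(x_0))\le LR$. The least number of queries that guarantees $\mathbb E[F(\hat x)]-F^\star\le\varepsilon$ is, up to universal constants,*
$$\rho\sqrt{\frac{LR^2}\varepsilon}\quad\text{if }\mu=0,\ \varepsilon\le\frac{LR^2}{240};\qquad\qquad\rho\sqrt\kappa\,\log\frac{\mu R^2}\varepsilon\quad\text{if }2\le\kappa<\infty,\ \varepsilon\le\frac{\mu R^2}4 .$$
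*Algorithm 1 attains both orders, including the cost of forming $m_0$.*

The condition on $\partial F(x_0)$ serves only to bound $C_0$, and it is automatic when $h\equiv0$. The corollary shows that for large $\rho$ no change of algorithm can restore the rates in (4).

## 5. Conclusions

Up to constants, a gradient estimate that passes the sampling tests with tolerances $\theta$ and $\nu$ is worth a fraction $1/(1+\theta^2+\nu^2)$ of an exact gradient. The algorithm adaRAPG extracts this value for every convex regularizer, and no method extracts more in the worst case.

Several questions remain. The constants in our upper and lower bounds differ. The lower bound uses high dimension and general unbiased estimates, so it does not exclude gains from additional structure in the sample losses. The algorithm uses $L$, $\mu$ and, in rule (6), a variance bound. We have not studied the limiting distribution of its iterates.

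## Appendix A: Proofs in Section 2

### A.1. Proof of Proposition 1

(i) Take $d=2$ and $h(x)=\|x\|^2/(2\alpha)$. Then $\operatorname{prox}_{\alpha h}(x)=x/2$ and $G_\alpha(y)=\frac{1+\alpha L}{2\alpha}y$. Let $J$ be the rotation by a right angle, and set
$$w_n=\xi_n(\theta I+\nu J)G_\alpha(y_n),$$
where the $\xi_n$ are independent uniform signs. Since $\nabla f(y_n)$ and $G_\alpha(y_n)$ are parallel, Tests (3) hold with equality. Moreover,
$$\mathbb E_n\|x_{n+1}-\mathbb E_nx_{n+1}\|^2=\frac{\alpha^2}4(\theta^2+\nu^2)\|G_\alpha(y_n)\|^2\ge\frac{\theta^2+\nu^2}{16}\|y_n\|^2 .$$
The conditional variance of $y_{n+1}$ is $(1+b_n)^2\ge1$ times that of $x_{n+1}$. Hence both $\mathbb E\|x_{n+1}\|^2$ and $\mathbb E\|y_{n+1}\|^2$ are at least $\frac{\theta^2+\nu^2}{16}\mathbb E\|y_n\|^2$. The claim follows by induction from $y_0=x_0$.

(ii) Take $d=1$ and $h\equiv0$. Independently at each step, let $\hat\nabla f(y_n)$ equal $(1+\theta^2)\nabla f(y_n)$ with probability $1/(1+\theta^2)$, and zero otherwise. This estimate is unbiased with variance $\theta^2\|\nabla f(y_n)\|^2$, so Tests (3) hold. With probability at least $(1-1/(1+\theta^2))^n$ the first $n$ estimates vanish, and then $x_n=x_0$. ∎

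### A.2. Proof of Lemma 1

Since $s\in\partial h(y)$, we have $y=\operatorname{prox}_{\alpha h}(y+\alpha s)$. The proximal mapping is nonexpansive, so
$$\alpha\|G_\alpha(y)\|=\|\operatorname{prox}_{\alpha h}(y+\alpha s)-\operatorname{prox}_{\alpha h}(y-\alpha\nabla f(y))\|\le\alpha\|\nabla f(y)+s\|.$$
Adding the two tests in (3) then gives $\mathbb E_n\|w_n\|^2\le(\theta^2+\nu^2)\|u_n\|^2$. ∎

## Appendix B: Proofs in Section 3

### B.1. Auxiliary Lemmas

For convex $f$ with $L$-Lipschitz gradient and all $x,y$, we have (Nesterov 2004, Theorem 2.1.5)
$$f(y)+\langle\nabla f(y),x-y\rangle+\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le f(x).\tag{12}$$
The quadratic term will pay for the use of old gradients in $m_n$, as it does in accelerated variance reduction (Allen-Zhu 2018). We apply (12) against all past query points at once.

Put $\bar g_0=\nabla f(x_0)$ and $\bar F_0=F(x_0)$. With $e_n=\nabla f(y_n)-\bar g_n$, define
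$$\bar g_{n+1}=\bar g_n+\beta_ne_n,\qquad\bar F_{n+1}=(1-\beta_n)\bar F_n+\beta_nF(y_n)-\frac{\beta_n(1-\beta_n)}{2L}\|e_n\|^2 .$$

**Lemma 2.** *For every $n$, we have $F(x_n)\le\bar F_n$ and*
$$F(y_n)\le\bar F_n+\langle u_n,y_n-x_n\rangle-\tfrac1{2L}\|e_n\|^2.\tag{13}$$

*Proof of Lemma 2.* We show by induction that, for every $y\in\mathbb R^d$,
$$f(y)+\langle\nabla f(y),x_n-y\rangle+\tfrac1{2L}\|\nabla f(y)-\bar g_n\|^2+h(x_n)\le\bar F_n.\tag{14}$$
For $n=0$ this is (12). For the induction step, take (12) at $x=y_n$ and add $h(y_n)$ to both sides. Combine the result with (14), using the weights $\beta_n$ and $1-\beta_n$ respectively. The convexity of $h$ and the identity
$$(1-\beta_n)\|a-\bar g_n\|^2+\beta_n\|a-\nabla f(y_n)\|^2=\|a-\bar g_{n+1}\|^2+\beta_n(1-\beta_n)\|e_n\|^2,$$
applied with $a=\nabla f(y)$, give (14) for $n+1$.

Setting $y=x_n$ in (14) gives $F(x_n)\le\bar F_n$. Setting $y=y_n$ and using $h(x_n)\ge h(y_n)+\langle s_n,x_n-y_n\rangle$ gives (13). ∎

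Let $\bar w_n=m_n-\bar g_n$, and define
$$\Phi_n=\bar F_n-F^\star+\frac{\gamma_n}2\|z_n-x^\star\|^2+\frac1{2tL}\|\bar w_n\|^2 .$$
Then $\mathbb E\Phi_0=C_0$, and Lemma 2 gives $\Phi_n\ge F(x_n)-F^\star\ge0$.

**Lemma 3.** *Under Assumptions 1 and 2,*
$$\mathbb E_n\Phi_{n+1}\le(1-\pi_n)\Phi_n+\frac{\beta_n^2\delta_n}{tL}.$$

*Proof of Lemma 3.* We drop the index $n$ from $\beta,\tau,\pi,\eta,\delta,u,r,e,\bar w$, all of which are $\mathcal F_n$-measurable. Put
$$V=\mathbb E_n\|w_n\|^2,\qquad S=\|u\|^2+\|r\|^2,\qquad H=2-\beta-\tau.$$
The restriction on $\eta$ in Line 3 says that $(1+\eta^2)^{-1}\ge1-t^2$. Therefore
$$1-t\le\beta<1,\qquad0<\tau<\tfrac12,\qquad0<H\le1+t.\tag{15}$$
We bound the three parts of $\Phi_{n+1}$ and then add them.

*Step 1.* Since $u\in\partial F(y_n)$ and $F$ is $\mu$-strongly convex,
$$F(y_n)\le F^\star+\langle u,y_n-x^\star\rangle-\tfrac\mu2\|y_n-x^\star\|^2.$$
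Add $\tau$ times this inequality to $1-\tau$ times (13). Lines 1–2 give $y_n-(1-\tau)x_n-\tau x^\star=\tau(z_n-x^\star)-r/L$. Substituting the resulting bound on $F(y_n)$ into the definition of $\bar F_{n+1}$, we obtain
$$\bar F_{n+1}-F^\star\le(1-\pi)(\bar F_n-F^\star)+\pi\langle u,z_n-x^\star\rangle-\frac{\pi\mu}2\|y_n-x^\star\|^2-\frac\beta L\langle u,r\rangle-\frac{\beta H}{2L}\|e\|^2.\tag{16}$$

*Step 2.* The point $z_{n+1}$ minimizes
$$Q(z)=\frac{(1-\pi)\gamma_n}2\|z-z_n\|^2+\frac{\pi\mu}2\|z-y_n\|^2+\pi\langle u+w_n,z-z_n\rangle,$$
whose Hessian is $\gamma_{n+1}I$. Hence $\frac{\gamma_{n+1}}2\|z_{n+1}-x^\star\|^2=Q(x^\star)-\min Q$. Dropping the middle term of $Q$ gives
$$-\min Q\le\frac{\pi^2\|u+w_n\|^2}{2(1-\pi)\gamma_n}\le\frac{\beta^2(1-2\tau)}{2L}\|u+w_n\|^2,$$
where we used $L\tau^2/\gamma_n=(1-2\tau)^2$ and $1-\pi\ge1-2\tau$. Since $\mathbb E_nw_n=0$,
$$\begin{aligned}\frac{\gamma_{n+1}}2\mathbb E_n\|z_{n+1}-x^\star\|^2\le{}&\frac{(1-\pi)\gamma_n}2\|z_n-x^\star\|^2+\frac{\pi\mu}2\|y_n-x^\star\|^2\\&-\pi\langle u,z_n-x^\star\rangle+\frac{\beta^2(1-2\tau)}{2L}(\|u\|^2+V).\end{aligned}\tag{17}$$

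*Step 3.* We have $\bar w_{n+1}=(1-\beta)\bar w+\beta w_n$ and $(1-\beta)^2=1-\pi-\beta H$. Thus
$$\mathbb E_n\|\bar w_{n+1}\|^2=(1-\pi-\beta H)\|\bar w\|^2+\beta^2V.\tag{18}$$

*Step 4.* Adding (16), (17) and $1/(2tL)$ times (18) gives $\mathbb E_n\Phi_{n+1}\le(1-\pi)\Phi_n+\frac\beta{2L}(W_1+W_2)$, where
$$W_1=-2\langle u,r\rangle-H\Big(\|e\|^2+\frac{\|\bar w\|^2}t\Big),\qquad W_2=\beta(1-2\tau)(\|u\|^2+V)+\frac{\beta V}t .$$
Because $u-r=\nabla f(y_n)-m_n=e-\bar w$, Young's inequality gives $\|u-r\|^2\le(1+t)(\|e\|^2+\|\bar w\|^2/t)$. Using (15) and $2|\langle u,r\rangle|\le S$, we get
$$W_1\le-\frac H{1+t}S-2\Big(1-\frac H{1+t}\Big)\langle u,r\rangle\le\Big(1-\frac{2H}{1+t}\Big)S .$$
Test (5) reads $V\le\eta^2S+\delta$. Since $\beta(1+\eta^2)=1/(1+t)$ and $t\le1$,
$$W_2\le\Big[\frac{1-2\tau}{1+t}+\frac1t\Big(\frac1{1+t}-\beta\Big)\Big]S+\frac{2\beta\delta}t .$$
The terms in $\tau$ cancel in the sum, which leaves
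$$W_1+W_2\le\frac{(1-t)(1-t-\beta)}{t(1+t)}\,S+\frac{2\beta\delta}t .$$
The coefficient of $S$ is nonpositive by (15). ∎

### B.2. Proof of Theorem 1

We may assume $C<\infty$. Let $X_n=\Phi_n/\Lambda_n\ge0$. Since $\Lambda_{n+1}$ is $\mathcal F_n$-measurable, Lemma 3 gives
$$\mathbb E_nX_{n+1}\le X_n+\frac{\beta_n^2\delta_n}{tL\Lambda_{n+1}}.$$
By induction, $\mathbb EX_{\min\{n,N\}}\le C$ for every stopping time $N$. Taking $N=\infty$ proves the first part of (7). Taking $N=\inf\{k:X_k>A\}$ gives $A\,\mathbb P\{N\le n\}\le C$ for all $n$, which proves the second.

For (8), Line 4 gives $\gamma_n=\mu+(L-\mu)\Lambda_n\ge\max\{\mu,L\Lambda_n\}$. With $a_n=\Lambda_n^{-1/2}\ge1$, it follows that
$$\pi_n\ge\frac{\beta_n}{2+\min\{a_n,\sqrt\kappa\}}.\tag{19}$$
Since $\sum_{k<n}\beta_k=T_n/(1+t)$, this proves the exponential bound. It also gives
$$a_{n+1}=\frac{a_n}{\sqrt{1-\pi_n}}\ge a_n+\frac{\beta_n}2\cdot\frac{a_n}{2+a_n}\ge a_n+\frac{\beta_n}6,$$
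which proves the polynomial bound. If $T_n\to\infty$, then $a_n/(2+a_n)\to1$, so $\liminf_na_n/T_n\ge1/(2(1+t))$. ∎

### B.3. Proof of Theorem 2

Rule (6) gives $\mathbb E_n\|w_n\|^2\le\sigma^2/K_n\le\eta^2\|r_n\|^2+\delta_n$, so Test (5) holds. Here $\beta_n=\bar\pi(2+\sqrt\kappa)\le3\bar\pi\sqrt\kappa$, and $\pi_n\ge\bar\pi$ by (19). Lemma 3 yields
$$\mathbb E\Phi_{n+1}\le(1-\bar\pi)\,\mathbb E\Phi_n+\frac{9\bar\pi^2\sigma^2}\mu\,\omega^n .$$
The first bound follows because $1-\bar\pi\le\omega^2$ and $\sum_{k<n}(1-\bar\pi)^{n-1-k}\omega^k\le2\omega^n/\bar\pi$.

On every path, $K_k\le\lceil\omega^{-k}\rceil\le2\omega^{-k}$. Hence $\Gamma_n\le1+\frac4{\bar\pi}(\omega^{-n}-1)\le\frac4{\bar\pi}\omega^{-n}$. Multiplying the first bound by this deterministic quantity gives the second. ∎

## Appendix C: Proofs in Section 4

### C.1. Auxiliary Lemma

The following standard fact says that a few adaptive inner products reveal little about a random direction.

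**Lemma 4.** *Let $v$ be uniform on the unit sphere of $\mathbb R^D$, where $D>n$. For $0\le k\le n$, let $\zeta_k\in\mathbb R^D$ be a measurable function of $\langle v,\zeta_0\rangle,\dots,\langle v,\zeta_{k-1}\rangle$. Then, for $\epsilon>0$,*
$$\mathbb P\big\{|\langle v,\zeta_k\rangle|>\epsilon\|\zeta_k\|\text{ for some }k\le n\big\}\le\frac{n+1}{D\epsilon^2}.$$

*Proof of Lemma 4.* Apply Gram–Schmidt, inserting a new unit vector by a fixed rule whenever $\zeta_k$ lies in the current span. This gives orthonormal $o_0,\dots,o_n$ with $\zeta_k\in\operatorname{span}(o_0,\dots,o_k)$. Each $o_k$ is a function of the numbers $\langle v,o_l\rangle$, $l<k$.

Conditioning a uniform vector on one coordinate leaves the remaining part uniform on a sphere. By induction, given $\langle v,o_l\rangle$ for $l<k$, the part of $v$ orthogonal to $o_0,\dots,o_{k-1}$ is therefore uniform on a sphere in their orthogonal complement. The conditional mean of $\langle v,o_k\rangle^2$ is thus $(1-\sum_{l<k}\langle v,o_l\rangle^2)/(D-k)$, and induction gives $\mathbb E\langle v,o_k\rangle^2=1/D$.

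The event in question implies $\sum_{k\le n}\langle v,o_k\rangle^2>\epsilon^2$, so Markov's inequality completes the proof. ∎

### C.2. Proof of Theorem 3

The proof has five steps. We take $x_0=0$ and fix the scale at the end.

*Step 1: the objective.* Choose $\mu<\mu'<L'<L$, and put
$$\ell=L'-\mu',\qquad\lambda=\frac{\sqrt{L'/\mu'}-1}{\sqrt{L'/\mu'}+1},\qquad\text{so that}\quad\mu'\lambda=\frac\ell4(1-\lambda)^2.$$
Fix integers $M\ge1$ and $N,D>n$, and a number $\delta\in(0,1)$. The constants in $O(\delta)$ below may depend on $\mu,\mu',L',M,N$. They do not depend on $D$, on the method, or on the vectors $v_{ij}$ introduced next.

Let $d=MND$, and split $x\in\mathbb R^d$ into blocks $x_{ij}\in\mathbb R^D$, with $1\le i\le M$ and $1\le j\le N$. The blocks with first index $i$ form *chain* $i$. Let $v_{ij}$ be a unit vector supported on block $(i,j)$. Put $a_{ij}(x)=\langle v_{ij},x\rangle$, with the constant boundary values $a_{i0}=1$ and $a_{i,N+1}=\lambda^{N+1}$. With $\psi(x)=\sqrt{1+\|x\|^2}$, define
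$$\phi_{ij}=\max\{a_{i,j-1}-a_{ij}-\delta\psi,\,0\},\qquad f(x)=\frac{\mu'}2\|x\|^2+\frac\ell8\sum_{i=1}^M\sum_{j=1}^{N+1}\phi_{ij}(x)^2 .$$
The gradient is
$$\nabla f(x)=c_0x+\sum_{i=1}^M\sum_{j=1}^Nc_{ij}v_{ij},\qquad c_0=\mu'-\frac{\ell\delta}{4\psi}\sum_{i,j}\phi_{ij},\qquad c_{ij}=\frac\ell4(\phi_{i,j+1}-\phi_{ij}).\tag{20}$$

Set $v_{i0}=v_{i,N+1}=0$. Along any line with unit direction $o$, the first derivative of $f$ is locally Lipschitz, and almost everywhere the second derivative equals
$$\mu'+\frac\ell4\sum_{i,j}\mathbf 1_{\{\phi_{ij}>0\}}\langle v_{i,j-1}-v_{ij}-\delta\nabla\psi,\,o\rangle^2-\frac{\ell\delta}4\sum_{i,j}\phi_{ij}\,o^\top\nabla^2\psi\,o .$$
We have $\sum_{i,j}\langle v_{i,j-1}-v_{ij},o\rangle^2\le4$, $\|\nabla\psi\|\le1$, $0\preceq\nabla^2\psi\preceq I/\psi$ and $\phi_{ij}\le2\psi$. The second derivative therefore lies in $[\mu'-O(\delta),L'+O(\delta)]$, uniformly in $x$. Hence $f\in\mathcal S_{\mu,L}$ for small $\delta$.

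Let $x^\circ=\sum_{i}\sum_{j=1}^N\lambda^jv_{ij}$. For $\delta=0$, the coefficient of $v_{ij}$ in $\nabla f(x^\circ)$ is $\lambda^{j-1}[\mu'\lambda-\frac\ell4(1-\lambda)^2]=0$. For small $\delta>0$ we thus have $\|\nabla f(x^\circ)\|=O(\delta)$, and strong convexity gives
$$\|x^\star-x^\circ\|=O(\delta).\tag{21}$$

*Step 2: the estimates.* For query $k$, put
$$\rho_k=1+\theta_k^2+\nu_k^2,\qquad P_k=\frac1{1+\theta_k^2},\qquad J_k=\Big\lceil\frac M{P_k\rho_k}\Big\rceil\le M.$$
For $l=1,\dots,M$, let $I_l=\{l+1,\dots,l+J_k\}$ modulo $M$. Each chain belongs to $I_l$ for exactly $J_k$ values of $l$. Write $g=\nabla f(y_k)$, and let $g_{[l]}$ be its projection onto the chains in $I_l$.

If $g=0$, return zero. Otherwise, return zero with probability $1-P_k$, and for each $l$ *select* $I_l$ and return
$$\frac{\|g\|^2}{P_k\|g_{[l]}\|^2}\,g_{[l]}\qquad\text{with probability}\qquad\frac{P_k\|g_{[l]}\|^2}{J_k\|g\|^2}.\tag{22}$$
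The choice is made with an independent uniform random variable for each query.

The estimate has mean $J_k^{-1}\sum_lg_{[l]}=g$, and its second moment is at most $M\|g\|^2/(P_kJ_k)\le\rho_k\|g\|^2$. Its component along $g$ equals $g/P_k$ with probability $P_k$ and zero otherwise. This component has variance $\theta_k^2\|g\|^2$ and second moment $(1+\theta_k^2)\|g\|^2$. The orthogonal component therefore has second moment at most $\nu_k^2\|g\|^2$. Since $G_\alpha=\nabla f$ when $h\equiv0$, Tests (3) hold.

Let $N_i(k)$ count the queries among $0,\dots,k-1$ at which the selected set contains $i$. Then
$$\mathbb E\Big[\frac1M\sum_iN_i(n)\Big]\le\sum_{k<n}\frac{P_kJ_k}M\le T_n+\frac nM.\tag{23}$$

*Step 3: each selection advances a chain by at most one block.* Draw the $v_{ij}$ independently and uniformly from the unit spheres of their blocks, and write $y_n=\hat x$. For each block $(i,j)$, define a *shadow run* of the method with the same seed and the same uniform variables. Its replies are computed by Step 2 at its own query points, except that the term $c_{ij}v_{ij}$ of (20) is deleted from the vector $g_{[l]}$. The norms and probabilities in (22) are left unchanged.

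At a point $y$, the coefficients in (20) depend on $v_{ij}$ only through $a_{ij}(y)$. The same holds for the norms in (22), because block $(i,j)$ of $g$ has squared norm $c_0^2\|y_{ij}\|^2+2c_0c_{ij}a_{ij}(y)+c_{ij}^2$. Conditionally on all randomness other than $v_{ij}$, Lemma 4 therefore applies to the $(i,j)$ blocks of the points of this shadow run.

Let $E$ be the event that, for every $(i,j)$, all $n+1$ points $y$ of the $(i,j)$ shadow run satisfy $|a_{ij}(y)|\le\frac\delta2\|y_{ij}\|$. A union bound gives $\mathbb P(E^c)\le4MN(n+1)/(D\delta^2)$. We take $D$ so large that $\mathbb P(E^c)\le\delta^2$.

We claim that on $E$, whenever $N_i(k)<j\le N$, the real run and the $(i,j)$ shadow run receive the same first $k$ replies. This is trivial for $k=0$. If it holds for $k$, the two runs choose the same point $y_k$, so
$$|a_{ij}(y_k)|\le\tfrac\delta2\|(y_k)_{ij}\|\qquad\text{for all }i\text{ and }N_i(k)<j\le N.\tag{24}$$
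Since also $a_{i,N+1}>0$, we get $\phi_{ij}(y_k)=0$ for all $j\ge N_i(k)+2$. Hence $c_{ij}=0$ for those $j$.

Now let $j>N_i(k+1)$. If chain $i$ is not selected at query $k$, the reply has no component in that chain. If it is selected, then $j\ge N_i(k)+2$ and $c_{ij}=0$. In both cases the deletion changes nothing, which proves the claim for $k+1$. In particular, (24) holds on $E$ for $k=n$.

*Step 4: the error.* Let $\Pi$ be the orthogonal projection onto the span of the $v_{ij}$ with $j>N_i(n)$. Summing geometric series gives
$$\frac{\|\Pi x^\circ\|^2}{\|x^\circ\|^2}=\frac1M\sum_i\frac{\lambda^{2N_i(n)}-\lambda^{2N}}{1-\lambda^{2N}}\ge\frac1M\sum_i\lambda^{2N_i(n)}-\lambda^{2N}.$$
By Jensen's inequality and (23),
$$\mathbb E\|\Pi x^\circ\|^2\ge\big(\lambda^{2(T_n+n/M)}-\lambda^{2N}\big)\|x^\circ\|^2 .$$
On $E$, (24) gives $\|\Pi\hat x\|\le\delta\|\hat x\|$. Together with (21), this yields
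$$\|\Pi x^\circ\|\le\|\hat x-x^\circ\|+\delta\|\hat x\|\le(1+\delta)\|\hat x-x^\star\|+O(\delta).$$
On $E^c$ we use $\|\Pi x^\circ\|\le\|x^\circ\|$. Minkowski's inequality then gives
$$\big(\mathbb E\|\Pi x^\circ\|^2\big)^{1/2}\le(1+\delta)\big(\mathbb E\|\hat x-x^\star\|^2\big)^{1/2}+O(\delta).$$
The possible functions $f$ differ only by orthogonal transformations, so $\|x^\star\|$ is not random. Using (21) once more, we conclude that
$$\mathbb E\|\hat x-x^\star\|^2\ge\big(\lambda^{2(T_n+n/M)}-\lambda^{2N}-O(\delta)\big)\|x^\star\|^2.\tag{25}$$

*Step 5: the parameters.* Let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Choose $\mu',L'$ close to $\mu,L$, then $M$ and $N$ large, then $\delta$ small, and finally $D$ as in Step 3. This makes the factor in (25) at least $cq^{2T_n}$, and none of these choices depends on the method.

Replacing $f$ by $\chi^2f((\,\cdot-x_0)/\chi)$ with $\chi=R/\|x^\star\|$, and multiplying the estimates by $\chi$, preserves the function class and the tests. The expectation in (25) averages over the $v_{ij}$, so some fixed choice of these vectors satisfies the same bound. This proves (10), whose first inequality is strong convexity.

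For (11), apply (10) with $c=0.99$ and $\sqrt\kappa=2(1+T_n)$, noting that $\mathcal S_{\mu,L}\subset\mathcal S_{0,L}$. Since $\log(1/q)\le2/(\sqrt\kappa-1)$, we have $q^{2T_n}\ge e^{-2}$. The bound follows from $8e^2/0.99<60$. ∎

### C.3. Proof of Corollary 1

For the upper bounds, take $t=1$ and $\eta_n^2=\rho-1$, and let $m_0$ be the mean of $\lceil\rho\rceil$ estimates at $x_0$. Lemma 1 gives $\|G_\alpha(x_0)\|\le LR$. The errors of these estimates are martingale differences, so $\mathbb E\|m_0-\nabla f(x_0)\|^2\le L^2R^2$. Convexity gives $F(x_0)-F^\star\le LR^2$. Hence $C=C_0\le2LR^2$.

The sequence $\Lambda_n$ is now deterministic, and (8) gives $\Lambda_n\le(12\rho/n)^2$. This settles the convex case. If $\mu>0$, then $\Lambda_n\le1/\kappa$ after $\lceil12\rho\sqrt\kappa\rceil$ iterations, so the error bound $C\Lambda_n$ is then at most $2\mu R^2$. By (19), each further iteration multiplies it by at most $1-1/(6\rho\sqrt\kappa)$. This gives the stated order.

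For the lower bounds, the instances of Theorem 3 belong to the class because $\|\nabla f(x_0)\|\le LR$, and $T_n=n/\rho$. In the convex case, (11) forces
$$\frac n\rho\ge\sqrt{\frac{LR^2}{60\varepsilon}}-1\ge\frac12\sqrt{\frac{LR^2}{60\varepsilon}}.$$
In the strongly convex case, let $c\uparrow1$ in (10) and use $\log(1/q)\le2/(\sqrt\kappa-1)$ to get
$$\frac n\rho\ge\frac{\sqrt\kappa-1}4\log\frac{\mu R^2}{2\varepsilon}\ge\frac{\sqrt\kappa-1}8\log\frac{\mu R^2}\varepsilon .$$
Since $\kappa\ge2$, this has the stated order. ∎
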